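# Understanding Architecture for Private Federated Learning: Update Concentration and the Price of Depth and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with differentially private FedAvg suggest that deep networks lose little accuracy to clipping, because their clients' updates have similar norms, but lose much more to privacy noise. We prove both effects for normalized ReLU networks of finite width, with or without skip connections. Both are governed by one explicit number $\lambda$, which equals about $0.733^L$ for a plain network of depth $L$. First, in a wide enough network, the norm of a client's update is determined by its residuals up to a relative error of order $n\lambda$, where $n$ is the local sample size. This holds in every round and under arbitrary heterogeneity. Second, training a network of width $m$ requires on the order of $\min\{\lambda^{-1/2},\sqrt m/L\}/\epsilon$ clients. The bound holds for every loss, local solver, stepsize, clipping threshold and number of rounds, even on a task that a linear model learns with $O(1/\epsilon)$ clients. It is tight up to constants for wide networks and up to a factor $L\sqrt{\ln m}$ otherwise.

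## 1 Introduction

Federated learning (FL) obtains client-level differential privacy (DP) by clipping each client's update and adding Gaussian noise. Zhang, Chen, Hong, Wu and Yi [1] showed that the bias due to clipping is controlled by the spread of the update norms. They also found that this spread depends strongly on the network. On EMNIST, their 7-layer AlexNet loses 1.47 points of accuracy to clipping and 0.16 to noise. Their 24-layer MobileNetV2 has fewer parameters, yet it loses 0.35 to clipping and 1.62 to noise. They conjectured that private FL needs a network with enough structure, but without too many variables or layers.

Their convergence bound cannot decide this conjecture, because it takes the spread of the norms as an input. It also leaves open whether better tuning would remove the sensitivity to noise. A proof has to describe a nonconvex network throughout training, and a lower bound has to cover every choice of hyperparameters.

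**Contributions.** We prove a quantitative form of the conjecture for fully connected ReLU networks with layer normalization and arbitrary residual weights.

**1)** We show that depth removes the effect of the clients' inputs on their update norms, in all rounds of private training (Theorem 2.1). No similarity between clients is assumed.

**2)** We prove a lower bound on the number of clients that depends on the architecture (Theorem 3.1). For plain networks it grows exponentially with depth, until it reaches nearly the square root of the width. It applies to every labeling of sufficiently spread inputs, and it covers centralized DP-SGD [2] as a special case.

**3)** We give nearly matching upper bounds on a linearly separable task (Theorem 3.2). Hence making a network deeper, or making a deep network wider, provably increases the number of clients needed.

We know of no earlier lower bound of this kind that holds for all hyperparameters.

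### 1.1 Preliminaries & Related Work

Write $\mathrm{clip}(\Delta,c)=\Delta\min\{1,c/\|\Delta\|\}$. There are $N$ clients, and we study the following general form of DP-FedAvg.

> **Algorithm 1 (DP-FedAvg).** Draw $w^0$ with independent centered Gaussian entries, using one variance per layer. For $t=0,\dots,T-1$:
>
> 1. Sample a set $\mathcal P_t$ of $P$ clients. Each computes an update $\Delta_i^t$.
> 2. Release $u^t=\frac1P\sum_{i\in\mathcal P_t}\big(\mathrm{clip}(\Delta_i^t,c_t)+z_i^t\big)$, where $z_i^t\sim\mathcal N(0,\sigma_t^2I)$.
> 3. Set each layer of $w^{t+1}$ to a prescribed linear combination of the same layer of $w^0,u^0,\dots,u^t$.

The algorithm of [1] takes $Q$ local SGD steps of size $\eta_l$ and sets $w^{t+1}=w^t+\eta_gu^t$. Step 3 also allows schedules, layerwise stepsizes, momentum, weight decay and averaging. Its coefficients, the thresholds $c_t$ and the noise levels $\sigma_t>0$ are fixed before the run, but they may be tuned to the task. Unless stated otherwise, $\Delta_i^t$ is an arbitrary function of the data, the past releases and independent randomness.

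Privacy enters only through the *signal budget*

$$\mu^2=\sum_{t<T}\frac{Pc_t^2}{\sigma_t^2}.$$

For client-level $(\epsilon,\delta)$-DP, [1, Theorem 3.2] prescribes $\sigma^2=vc^2PT\ln(1/\delta)/(N\epsilon)^2$ with a constant $v$. This gives

$$\mu=\frac{N\epsilon}{\sqrt{v\ln(1/\delta)}}. \tag{1}$$

A lower bound on $\mu$ is therefore a lower bound on the number of clients.

*Networks.* Inputs are unit vectors $x\in\mathbb R^d$. Let $\mathsf N(u)=u/\|u\|$, with $\mathsf N(0)=0$. Layer normalization is $\mathsf{LN}(u)=\mathsf N(\Pi u)$, where $\Pi$ subtracts the mean of the coordinates. The network has $L$ hidden layers of width $m$:

$$h_1=\mathsf{LN}\big((W_1x)_+\big),\qquad h_k=\mathsf N\Big(\sqrt{1-\beta_k}\,h_{k-1}+\sqrt{\beta_k}\,\mathsf{LN}\big((W_kh_{k-1})_+\big)\Big),\qquad f(w;x)=W_{L+1}h_L .$$

The branch weights $\beta_k\in(0,1]$ are fixed, and we put $\beta_1=1$ and $h_0=x$. We call $W_{L+1}$ the head. The *attenuation* of the network is

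$$\lambda=\prod_{k=1}^L(1-\gamma\beta_k),\qquad \gamma=\frac{\pi-2}{2\pi-2}\approx0.267 .$$

| Architecture | $\beta_k$ for $k\ge2$ | $\lambda$ |
|---|---|---|
| Plain | $1$ | $(1-\gamma)^L$ |
| Residual, branches of equal size | $1/k$ | $\Theta(L^{-\gamma})$ |
| Residual, scaled branches | $1/L$ | $\Theta(1)$ |

Fix $r\in(0,1)$. A family of inputs is *separated* if $|\langle x_a,x_b\rangle|\le r$ for all $a\ne b$. Unless stated otherwise, $C$ denotes a constant that depends only on $r$ and may change from line to line.

*Clipping and model size.* Clipping bias has been related to the symmetry of gradients [3], to their variance [4], and to Huberized losses [5]. Minimax lower bounds [6–8] concern worst-case losses or estimation problems, so they do not compare architectures on one task. For linear models, for gradients with decaying spectrum and for random features, the parameter count need not matter [5, 9, 10].

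The closest study of depth is [11]. It gives upper bounds on the privacy loss of noisy training, and it analyzes utility for linearized networks. The difficulty of private training from scratch was observed in [12] and proved for specially constructed losses in [13].

*Random networks.* The infinite-width correlation maps that we use are known [14–17]. So is the fact that normalized activations orthogonalize inputs exponentially fast in depth [18, 19]. Gram matrices with as many samples as neurons are studied in [20], at fixed depth and for nearly orthogonal inputs. Our main technical estimate, Lemma A.2, handles $p\asymp m/L^2$ strongly correlated inputs, with failure probability exponentially small in $p$. The tangent kernel formula follows [21], and the sign-flip argument in Lemma A.3 follows [22].

## 2 Clipping Issues in Deep Networks

We first compare privately trained weights with random weights. We then use the comparison to describe the clients' updates.

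### 2.1 Trained Weights versus Random Weights

The *silent run* is Algorithm 1 with every $\Delta_i^t$ replaced by zero. Denote its law by $\bar{\mathbb P}$. In the silent run, the layers of $w^t$ are independent, and layer $k$ is a standard Gaussian matrix times a deterministic number $s_{t,k}$. If $s_{t,k}=0$, that layer is identically zero in the actual run as well. We assume $s_{t,k}>0$ for the models to which Theorems 2.1 and 3.1 are applied.

Positive scaling of a hidden layer does not change $f$. Thus, whatever the hyperparameters, the silent run computes a positive multiple of a freshly initialized network.

**Claim 2.1.** *For every event $A$ determined by $(w^0,u^0,\dots,u^{T-1})$,*

$$\mathbb P(A)\le e^{\mu^2/2}\,\bar{\mathbb P}(A)^{1/2}.$$

**Proof.** Condition on the client sampling and the clients' independent randomness. Given the past, $u^t$ is Gaussian with covariance $(\sigma_t^2/P)I$ and a mean $b_t$ of norm at most $c_t$. Under $\bar{\mathbb P}$, the likelihood ratio of this round has conditional second moment $\exp(P\|b_t\|^2/\sigma_t^2)$. Conditioning successively from the last round to the first shows that the full likelihood ratio $R$ satisfies $\bar{\mathbb E}R^2\le e^{\mu^2}$. Apply Cauchy–Schwarz to $\bar{\mathbb E}[R\mathbf 1_A]$. ∎

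**Remark 1.** This standard change of measure underlies packing arguments in DP [23], and a related comparison with signal-free training appears in [24]. The claim does not rely on the particular accounting in (1). Suppose the final model is $\varrho$-zCDP with respect to silencing one client. Group privacy [25] then gives the claim for that model with $\mu=N\sqrt{2\varrho}$, which is all that Theorem 3.1 needs.

So a property of random networks survives private training if it fails with probability much smaller than $e^{-\mu^2}$. Most of our work goes into proving estimates with such tails.

### 2.2 Concentration of the Updates

In this subsection each client holds $n$ examples. It makes one pass of SGD over them, in $Q$ equal minibatches, with an arbitrary loss $F(f,y)$. Let $w^{(a)}$ be the local iterate at which example $a$ is used, and let $\xi_{i,a}^t$ be the residual $\partial_fF$ there. Then

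$$\Delta_i^t=-\frac{\eta_lQ}{n}\sum_{a=1}^n\xi_{i,a}^t\,\nabla f(w^{(a)};x_{i,a}). \tag{2}$$

**Theorem 2.1 (Concentration throughout training).** *Fix $r$, $L$, $(\beta_k)$, $n$ and $\tau\in(0,1)$. There is $\chi>0$, depending only on these quantities, such that the following holds. Suppose each client's inputs are separated, and*

$$m\ge\big(\mu^2+\ln(2NT)\big)/\chi .$$

*Then there are deterministic numbers $K_t$, independent of the data, such that with probability at least $1-e^{-\chi m}$,*

$$\Big|\,\|\Delta_i^t\|-K_t\|\xi_i^t\|\,\Big|\le(Cn\lambda+\tau)\,K_t\|\xi_i^t\| .$$

*This holds simultaneously for all rounds $t$ and all participating clients whose iterates $w^{(a)}$ stay within Frobenius distance $\chi\sqrt m\,s_{t,k}$ of $w^t$ in each layer $k$.*

The proof is in Appendix A.5. The last condition is automatic when $Q=1$. For $Q>1$, it allows a hidden layer to move by a constant fraction of its spectral norm. The server stepsize and the total movement over the run are unrestricted.

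For the squared loss, the theorem says that the update norm is essentially a function of the client's training loss. For the absolute loss or the linear loss $-yf$, we have $\|\xi_i^t\|=\sqrt n$ for all clients. If $n\lambda$ and $\tau$ are small, the clipping factors $\min\{1,c_t/\|\Delta_i^t\|\}$ then agree up to a factor $1+O(n\lambda+\tau)$, for every threshold. The spread of these factors is what drives the clipping terms in [1, Theorem 3.1].

## 3 Privacy Cost of the Architecture

We now show that a small attenuation also makes the network expensive to train privately.

### 3.1 Lower Bound

For a distribution $\mathcal D$ on inputs and labels $y\in\{\pm1\}$, let $\mathrm{acc}(w)=\mathbb P_{\mathcal D}\big(yf(w;x)>0\big)$. Call $\mathcal D$ *$p$-spread* if $p$ independent inputs are separated with probability at least $1/2$. This places no condition on the labels.

**Theorem 3.1 (Price of depth and width).** *Let $p$ be a positive integer with $2\ln L\le p\le m/(CL^2)$, and let $\mathcal D$ be $p$-spread. For all client data, local update rules and hyperparameters of Algorithm 1,*

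$$\mathbb E\,\mathrm{acc}(w^T)\le\frac12+C(1+\mu)\sqrt{\lambda+\frac1p}.$$

*In particular, if $\mathcal D$ is $m$-spread and $m\ge CL^2\ln(2L)$, then*

$$\mathbb E\,\mathrm{acc}(w^T)\le\frac12+C(1+\mu)\Big(\underbrace{\sqrt\lambda}_{\text{set by depth}}+\underbrace{L/\sqrt m}_{\text{set by width}}\Big).$$

The proof is in Appendix A.3. It shows that a random network labels $p$ separated inputs as if it tossed about $\min\{p,1/\lambda\}$ independent coins. A constant advantage over guessing therefore has probability $e^{-\Omega(\min\{p,1/\lambda\})}$. By Claim 2.1, training cannot make this event likely unless $\mu^2$ is of the order of the exponent. The bound holds even if every client knows $\mathcal D$ and has unlimited computing power.

### 3.2 Tightness

Let $e_+,e_-,e_1,\dots,e_M$ be orthonormal, with $M\ge m^3$. The *two-cluster task* draws $y\in\{\pm1\}$ and $a\in[M]$ uniformly and sets

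$$x=(e_y+e_a)/\sqrt2 .$$

It is $m$-spread with $r=1/2$. A linear model reaches expected accuracy $0.97$ on it in one round with $\mu=4$, because the direction $e_+-e_-$ has margin $1/2$.

**Theorem 3.2 (Upper bounds).** *Let $m\ge CL^2\ln(2L)$. Algorithm 1 can reach expected accuracy $0.9$ on the two-cluster task in each of the following ways.*

1. *If $m\ge CL^2/\lambda$, it needs only $\mu=12\lambda^{-1/2}$. It uses one round of clipped gradient steps, with the hidden layers frozen.*
2. *For every $\lambda$, it needs only $\mu=C\sqrt{m\ln m}$. It uses two rounds and an explicit local rule.*

The proof is in Appendix A.4. Let $\mu^*$ be the infimum of the budgets with which some instance of Algorithm 1, whose final model has no identically zero layer, reaches expected accuracy $0.9$ on this task.

**Corollary 3.2.1 (Number of clients).** *Let $m\ge CL^2\ln(2L)$. Then*

$$\mu^*=\Theta(\lambda^{-1/2})\ \ \text{if } m\ge CL^2/\lambda,\qquad\quad \frac{\sqrt m}{CL}\le\mu^*\le C\sqrt{m\ln m}\ \ \text{otherwise}.$$

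*At fixed $\delta$, a wide plain network therefore needs $\Theta\big((1-\gamma)^{-L/2}/\epsilon\big)$ clients. A plain network of depth $\lceil4\ln m\rceil$ needs $\tilde\Theta(\sqrt m/\epsilon)$ clients.*

**Proof.** In the silent run, a fixed example is classified correctly with probability at most $1/2$. By Claim 2.1, accuracy $0.9$ requires $e^{\mu^2}\ge1.62$, so $1+\mu\le C\mu$. Now combine Theorems 3.1 and 3.2 with (1). For the last statement, note that $\lambda\le1/m$ at that depth. ∎

**Discussion.** We compare these results with the observations of [1].

**1)** For wide networks there is a window of useful depths. Since $\ln(1/\lambda)\asymp\sum_k\beta_k$, it reads

$$\ln n\ \lesssim\ \sum_k\beta_k\ \lesssim\ \ln(N\epsilon).$$

Below it, label skew separates the update norms (Remark 2 in Appendix A.5). Above it, no tuning gives a constant advantage over guessing.

**2)** The parameter count does not measure the cost. The first layer has $md$ parameters, but $d$ appears in none of our bounds. Width matters only until it exceeds $L^2/\lambda$. This is consistent with MobileNetV2 being more sensitive to noise than the larger AlexNet.

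**3)** In this class of networks, skip connections do not cause the concentration. They increase $\lambda$, which weakens the concentration and lowers the privacy cost. Branches of equal size make the cost polynomial in $L$, and scaled branches make it independent of $L$.

## 4 Conclusion

In normalized ReLU networks, tolerance to clipping and sensitivity to privacy noise have the same cause: depth decorrelates the inputs, and private training has too little signal to undo this.

Several cases remain open. Our proofs do not cover convolutions, batch normalization, trainable gains or biases, pretrained weights, or nonlinear server rules such as Adam. The agreement with the experiments of [1] is therefore qualitative. The constant $\chi$ is not explicit, and the rule in Theorem 3.2(2) is not a gradient method. Local SGD may need more clients than that rule does.

## A Appendix

We use Gaussian concentration for Lipschitz functions, the Bernstein and Hanson–Wright inequalities, and standard net bounds [27]. Unmarked matrix norms are spectral norms, except that gradients and updates carry the Euclidean norm. Scalar functions act on matrices entrywise. In the three lemmas, all weights are standard Gaussian.

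### A.1 One Layer

Let $\nu=(\pi-1)/(2\pi)$ and $\phi(t)=\big(t_+-1/\sqrt{2\pi}\big)/\sqrt\nu$. The function $\phi$ is $2$-Lipschitz, and it has mean $0$ and variance $1$ under $\mathcal N(0,1)$. For standard Gaussians $g,g'$ with correlation $\rho$, the formula of [14] gives

$$\kappa(\rho):=\mathbb E\,\phi(g)\phi(g')=\frac{\sqrt{1-\rho^2}+(\frac\pi2+\arcsin\rho)\rho-1}{\pi-1},\qquad \kappa'(\rho)=\frac{\frac\pi2+\arcsin\rho}{\pi-1}=\frac{\mathbb P(g>0,g'>0)}{\nu}.$$

The Taylor coefficients of $\kappa$ are the squared Hermite coefficients of $\phi$, so they are nonnegative and sum to $1$. Also $\kappa(0)=0$ and $\kappa'(0)=1-\gamma$. Put

$$\kappa_k(\rho)=(1-\beta_k)\rho+\beta_k\kappa(\rho),\qquad q_k=1-\gamma\beta_k>\tfrac12,\qquad \lambda_k=q_1\cdots q_k,\qquad\lambda_0=1 .$$

For $|\rho|\le1$ it follows that

$$|\kappa_k(\rho)-q_k\rho|\le\gamma\beta_k\rho^2,\qquad 0\le\kappa_k'(\rho)\le q_k+\beta_k|\rho| . \tag{3}$$

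For $\rho\ge0$ we also have $\kappa_k(\rho)\ge q_k\rho$ and $\kappa_k'(\rho)\ge q_k$.

**Lemma A.1.** *Let $1\le p\le m/C$ and $\zeta=\sqrt{p/m}$. Fix at most $p$ unit vectors entering layer $k$, centered if $k\ge2$, with Gram matrix $G$. With probability at least $1-e^{-p}$, the outputs are unit vectors with Gram matrix $\kappa_k(G)+X$, where*

$$\max_{a,b}|X_{ab}|\le C\zeta,\qquad \text{all rows and columns of }X\text{ have norm}\le C\zeta\|G\|^{1/2},\qquad \|X\|\le C\zeta\|G\| . \tag{4}$$

*On this event, $\mathsf{LN}$ divides by $\sqrt{\nu m}\,(1+O(\zeta))$ and the outer $\mathsf N$ divides by $1+O(\zeta)$. All constants here are absolute.*

**Proof.** Call a matrix *small* if it satisfies (4). Let $H$ have the entering vectors as columns, and let $w_j$ be the rows of $W_k$. The vectors $\phi_j=\phi(H^\top w_j)$ are independent and centered, with covariance $\kappa(G)$. Let $\Phi$ have rows $\phi_j^\top/\sqrt m$, and put $\bar\phi=\frac1m\sum_j\phi_j$.

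Let $\mathcal U$ consist of the coordinate vectors and a $1/4$-net of the unit sphere with at most $9^p$ points. Set $\psi(u)=1$ for coordinate vectors and $\psi(u)=\|G\|^{1/2}$ for the other points.

The map $w\mapsto\langle u,\phi(H^\top w)\rangle$ has gradient $H\,\mathrm{diag}(\phi')\,u$, so it is $2\psi(u)$-Lipschitz. Hence $\langle u,\phi_j\rangle$ has sub-Gaussian norm at most $C\psi(u)$. Also $\|Hu\|\le\psi(u)$. Bernstein's inequality, the sub-Gaussian tail bound and a union bound give, with probability at least $1-e^{-p}$ and for all $u,u'\in\mathcal U$,

$$|u^\top(\Phi^\top\Phi-\kappa(G))u'|\le C\zeta\psi(u)\psi(u'),\qquad |u^\top H^\top\Phi u'|\le C\zeta\psi(u)\psi(u'),\qquad |\langle\bar\phi,u\rangle|\le C\zeta\psi(u).$$

The middle bound is used only for $k\ge2$. Passing from the net to the sphere shows that $\Phi^\top\Phi-\kappa(G)$, $H^\top\Phi$ and $\bar\phi\bar\phi^\top$ are small.

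Let $Y$ be $\kappa(G)$ or $\kappa_k(G)$. It is a convex combination of Hadamard powers of $G$. By Schur's product inequality, it is a correlation matrix with $\|Y\|\le\|G\|$. Its squared row norms are $(Y^2)_{aa}\le\|G\|$. Consequently, if $X$ is small and $D=I+O(\zeta)$ is diagonal, then $D(Y+X)D-Y$ is small.

The centered branch $\Pi\Phi$ has Gram matrix $\Phi^\top\Phi-\bar\phi\bar\phi^\top$, whose diagonal is $1+O(\zeta)$. So the normalized branch is $\Pi\Phi D$ with $D=I+O(\zeta)$, and its Gram matrix is $\kappa(G)$ plus a small matrix. This proves the case $k=1$.

For $k\ge2$, the cross term $H^\top\Pi\Phi D=H^\top\Phi D$ is small. The residual sum thus has Gram matrix $\kappa_k(G)$ plus a small matrix, and one more diagonal normalization finishes the proof. ∎

### A.2 Many Layers

Let $G_k=I+E_k$ be the Gram matrix after layer $k$. Define its infinite-width version by $G_0^\infty=G_0$ and $G_k^\infty=\kappa_k(G_{k-1}^\infty)$.

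**Lemma A.2.** *Fix at most $p$ separated inputs, and suppose $\zeta L\le1/C$. With probability at least $1-Le^{-p}$, for all $0\le j\le L$:*

*(a) every entry of $G_j-G_j^\infty$ is at most $C\zeta L$ in absolute value;*

*(b) $\|G_L\|\le C(1+p\lambda)$;*

*(c) $\|E_L-(\lambda/\lambda_j)E_j\|\le Cp\lambda\lambda_j+C\zeta L(1+p\lambda)$.*

**Proof.** Apply Lemma A.1 to each layer, conditionally on the earlier ones. This gives $E_k=\kappa_k(E_{k-1})+X_k$. We control the entries first, then the rows, and then the spectral norm.

*Entries.* Let $r_k$ be the largest absolute entry of $E_k$. By (3) and (4),

$$r_k\le r_{k-1}-\gamma\beta_kr_{k-1}(1-r_{k-1})+C\zeta . \tag{5}$$

Hence $r_k\le r+C\zeta L\le(1+r)/2$. Summing (5) gives $\sum_k\beta_kr_{k-1}\le C$. The same argument, without the error term, applies to the corresponding numbers $r_k^\infty$ for $G_k^\infty$. With $\bar r_k=\max\{r_k,r_k^\infty\}$, we obtain

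$$\prod_{i=j+1}^k(q_i+\beta_i\bar r_{i-1})\le\frac{\lambda_k}{\lambda_j}\exp\Big(2\sum_i\beta_i\bar r_{i-1}\Big)\le C\frac{\lambda_k}{\lambda_j}. \tag{6}$$

By (3), the $i$-th factor bounds the Lipschitz constant of $\kappa_i$ on $[-\bar r_{i-1},\bar r_{i-1}]$. Summing the propagated errors proves (a). We also get $r_k^\infty\le C\lambda_k$.

*Rows.* Let $R_k$ be the largest squared row norm of $E_k$, and let $\Lambda_k=\|G_k\|$. Then $R_k\le\Lambda_k$ and $R_0\le p$. By (3) and (4),

$$\sqrt{R_k}\le(q_k+\gamma\beta_kr_{k-1})\sqrt{R_{k-1}}+C\zeta\sqrt{\Lambda_{k-1}} .$$

Squaring gives $R_k\le(q_k+\gamma\beta_kr_{k-1})^2R_{k-1}+C\zeta\Lambda_{k-1}$. By (6),

$$R_k\le C\lambda_k^2\Big(p+\zeta\sum_{i=1}^k\frac{\Lambda_{i-1}}{\lambda_i^2}\Big). \tag{7}$$

*Spectral norm.* The norm of a symmetric matrix is at most its largest absolute row sum. So (3) and (4) give

$$\|E_k-q_kE_{k-1}\|\le\gamma\beta_kR_{k-1}+C\zeta\Lambda_{k-1}.$$

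Divide by $\lambda_k$, insert (7), and sum over $j<k\le K$. Since $\gamma\beta_k\lambda_{k-1}^2/\lambda_k\le2(\lambda_{k-1}-\lambda_k)$, the sums over $k$ telescope. The result is

$$\Big\|\frac{E_K}{\lambda_K}-\frac{E_j}{\lambda_j}\Big\|\le Cp\lambda_j+C\zeta\sum_{i<K}\frac{\Lambda_i}{\lambda_i}. \tag{8}$$

Let $V=\max_i\Lambda_i/\lambda_i$. Taking $j=0$ and using $\|E_0\|\le p$ gives $V\le1/\lambda+Cp+C\zeta LV$. Since $\zeta L$ is small, $V\le C(p+1/\lambda)$, which proves (b). Substituting this into (8) with $K=L$ proves (c). ∎

### A.3 Proof of Theorem 3.1

We use the following case of [26, Theorem 1]. If $Z\sim\mathcal N(0,G)$, where $G$ has unit diagonal and $\|G\|\le\Lambda$, then for nonnegative measurable functions $F_a$,

$$\mathbb E\prod_aF_a(Z_a)\le\prod_a\big(\mathbb E\,F_a(Z_a)^\Lambda\big)^{1/\Lambda}. \tag{9}$$

Fix $p$ separated inputs with arbitrary labels, and consider the silent run. By Lemma A.2, we have $\|G_L\|\le\Lambda:=C(1+p\lambda)$, except with probability $Le^{-p}\le e^{-p/2}$. Given the hidden layers, the vector of outputs is a positive multiple of $Z\sim\mathcal N(0,G_L)$.

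Let $S$ be the number of correct predictions. Apply (9) with $F_a(z)=\exp\big(t(\mathbf 1\{y_az>0\}-\frac12)\big)$. This gives

$$\mathbb E\,e^{t(S-p/2)}\le\cosh(\Lambda t/2)^{p/\Lambda}\le e^{p\Lambda t^2/8}.$$

For $0<\alpha\le1/2$, Chernoff's bound now yields

$$\bar{\mathbb P}\Big(\frac Sp\ge\frac12+\frac\alpha2\Big)\le e^{-\alpha^2p/(2\Lambda)}+e^{-p/2}\le2e^{-\alpha^2p/(2\Lambda)}. \tag{10}$$

Next draw the $p$ examples independently from $\mathcal D$, and suppose $\alpha^2p\ge4$. Fix any $w$ with $\mathrm{acc}(w)\ge\frac12+\alpha$. By Chebyshev's inequality, $S/p\ge\frac12+\frac\alpha2$ with probability at least $3/4$. With probability at least $1/4$, the sample is separated as well. Fubini's theorem and (10) give

$$\bar{\mathbb P}\big(\mathrm{acc}(w^T)\ge\tfrac12+\alpha\big)\le8e^{-\alpha^2p/(2\Lambda)}.$$

This also holds when $\alpha^2p<4$, because the right side then exceeds $1$. By Claim 2.1,

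$$\mathbb P\big(\mathrm{acc}(w^T)\ge\tfrac12+\alpha\big)\le\min\Big\{1,\ 3\exp\Big(\frac{\mu^2}2-\frac{\alpha^2p}{4\Lambda}\Big)\Big\}.$$

Integrating over $\alpha$ bounds the expected advantage by $C(1+\mu)\sqrt{\Lambda/p}$. This is the first statement. The second follows by taking the largest admissible $p$. ∎

### A.4 Proof of Theorem 3.2

**Part 1.** Let $\tau$ be a small absolute constant. Choose a multiple $p$ of $4$, of order $1/\lambda+\ln L$, such that $1/p\le\tau\lambda$ and $Le^{-p}\le\tau^2\lambda$. By the assumptions on $m$, we may suppose $\zeta L\le\tau^2$.

Give each client any $p/2$ examples with distinct indices and balanced labels. Start the head at zero and freeze the Gaussian hidden layers. A gradient step on the logistic loss then changes only the head, by a positive multiple of $v_i=\sum_ay_ah_L(x_a)$.

*Gram matrix.* Fix a client, and add $p/2$ random balanced test examples with new, distinct indices. On these $p$ examples let $B_{ab}=\mathbf 1\{y_a=y_b\}$. Then $G_j^\infty=I+\rho_j(B-I)$, where $\rho_0=1/2$ and $\rho_j=\kappa_j(\rho_{j-1})\ge\lambda_j/2$.

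Let $j$ be the first index with $\lambda_j\le\tau$, or $j=L$ if there is none. In both cases $\lambda_j\ge\tau/2$. Apply Lemma A.2(a) at layer $j$, and also (c) if $j<L$. Except with probability $Le^{-p}$,

$$G_L=\theta B+Y,\qquad \theta=\frac{\lambda\rho_j}{\lambda_j}\in\Big[\frac\lambda2,1\Big],\qquad \|Y\|\le C\tau p\theta .$$

The term $(1-\theta)I$ is included in $Y$, using $1\le\tau p\lambda$.

*Margins.* Let $y$ be the full label vector, and let $y'$ equal $y$ on the client's examples and zero elsewhere. Then $By'=(p/4)y$. For small $\tau$ it follows that

$$\|v_i\|^2=y'^\top G_Ly'\in\Big[\frac{\theta p^2}{16},\frac{\theta p^2}4\Big],\qquad y_a\langle v_i,h_L(x_a)\rangle=\frac{\theta p}4+y_a(Yy')_a .$$

Take $\eta_l$ large enough that the update is clipped on this event. Define the margin $M_i(x,y)=y\langle\mathrm{clip}(\Delta_i,c),h_L(x)\rangle/c$, which always lies in $[-1,1]$. On the event, each test example satisfies

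$$M_i(x_a,y_a)\ge\frac{\sqrt\theta}2-\frac{4|(Yy')_a|}{p\sqrt\theta}.$$

The mean square of the last term over the test examples is at most $C\tau^2\theta$. A random example uses one of the client's indices with probability at most $p/M\le\tau^2\lambda$. Averaging over the hidden layers and $(x,y)\sim\mathcal D$ therefore gives

$$\mathbb E\big(\sqrt\theta/2-M_i\big)_+^2\le C\tau^2\theta+4\big(Le^{-p}+p/M\big)\le C\tau^2\theta .$$

By convexity, the same bound holds for the average $\bar M$ over the participating clients. For small $\tau$, we get $\bar M\ge\sqrt\theta/4$ with probability at least $0.95$.

After one round, $yf(w^1;x)$ is a positive multiple of $\mu\bar M+Z$, where $Z$ is conditionally standard Gaussian. With $\mu=12\lambda^{-1/2}$ we have $\mu\sqrt\theta/4\ge2$. The error is thus at most $0.05+0.023$.

**Part 2.** Start the first layer and the head at zero, and freeze the other Gaussian layers. Let

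$$u_+=(1,-1,-1,\dots,-1),\qquad u_-=(-1,1,-1,\dots,-1)\qquad\text{in }\mathbb R^m .$$

In round $0$, every client sends $u_+e_+^\top+u_-e_-^\top$, scaled to the clipping threshold. The server updates only $W_1$, with budget $\mu_0^2=8m\ln(100m)$. Up to a positive factor,

$$W_1x=Zx+\sqrt{2\ln(100m)}\;u_y,\qquad Zx\sim\mathcal N(0,I_m).$$

With probability at least $0.99$, this vector has the signs of $u_y$. Exactly one neuron is then active, so $h_1(x)$ is one of two fixed vectors, determined by $y$. Their inner product is $-1/(m-1)$.

Let $h^+$ and $h^-$ be the images of these two vectors at layer $L$. Apply (5) with $p=\lceil\ln(100L)\rceil$. It gives $\langle h^+,h^-\rangle\le1/2$ with probability at least $0.99$.

In round $1$, every client sends $h^+-h^-$, scaled to the threshold. This direction has margin at least $1/2$ on both vectors. The server updates only the head, with budget $\mu_1=4$. The total error is at most $0.01+0.01+0.023$, and $\mu^2=\mu_0^2+16$. ∎

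### A.5 Proof of Theorem 2.1

For $\rho_0=\rho$, put $\rho_k=\kappa_k(\rho_{k-1})$ and define

$$\Theta_k(\rho)=\beta_k\,\rho_{k-1}\,\kappa'(\rho_{k-1})\prod_{j=k+1}^L\kappa_j'(\rho_{j-1})\quad(k\le L),\qquad \Theta_{L+1}(\rho)=\rho_L .$$

We have $\Theta_k(1)\ge\beta_k$ for $k\le L$, and $\Theta_{L+1}(1)=1$. By (3), (6) and the bound $r_k^\infty\le C\lambda_k$,

$$|\Theta_k(\rho)|\le C\lambda\,\Theta_k(1)\qquad\text{for }|\rho|\le r. \tag{11}$$

Write $\nabla_k$ for the gradient with respect to layer $k$. Call an event *typical* if it fails with probability at most $C_1e^{-m/C_1}$. Here $C_1$ may depend on $L$, $(\beta_k)$ and any fixed tolerance, but not on $d$ or the inputs.

**Lemma A.3.** *For every $\tau'>0$ there is $\chi'>0$ such that, for all unit inputs $x,x'$ and all $k$, the following events are typical.*

*(a) $\big|\langle\nabla_kf(x),\nabla_kf(x')\rangle-\Theta_k(\langle x,x'\rangle)\big|\le\tau'$.*

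*(b) Every perturbation of Frobenius norm at most $\chi'\sqrt m$ per layer changes $\nabla_kf(x)$ by at most $\tau'$.*

**Proof.** Write $A\simeq B$ if $|A-B|\le t$ is typical for every fixed $t>0$. Constants in $O(\cdot)$ may depend on $L$, and primed vectors and matrices refer to $x'$. Let $\omega=W_{L+1}^\top$. Typically, $\|W_j\|\le3\sqrt m$ for all $2\le j\le L+1$.

Apply Lemma A.1 with $p$ a small multiple of $m$. It shows that $\langle h_j,h_j'\rangle\simeq\rho_j$, which proves (a) for the head. It also shows that the ratio of each normalizing constant to its nominal value is $\simeq1$.

Let $g_j=W_jh_{j-1}$ and $D_j=\mathrm{diag}(\mathbf 1\{g_j>0\})$. Given the earlier layers, the neurons are independent, so $\frac1m\mathrm{tr}(D_jD_j')\simeq\nu\kappa'(\rho_{j-1})$. Define

$$B_j=\sqrt m\,\frac{\partial h_j}{\partial g_j},\qquad J_j=\frac{\partial h_j}{\partial h_{j-1}} .$$

Typically these matrices have norm $O(1)$. The derivative of $\mathsf N$ at $u$ is $(I-\mathsf N(u)\mathsf N(u)^\top)/\|u\|$, and $\Pi$ differs from $I$ by rank one. So, up to bounded terms of rank $O(1)$ and terms of arbitrarily small norm,

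$$B_j=\sqrt{\beta_j/\nu}\;D_j,\qquad J_j=\sqrt{1-\beta_j}\,I+\sqrt{\beta_j/(\nu m)}\;D_jW_j . \tag{12}$$

The omitted terms do not affect normalized traces in the sense of $\simeq$.

*(a)* Fix $k\le L$. Let $M_j=J_j\cdots J_{k+1}B_k$ and $S_j=M_jM_j'^\top$. Then $\nabla_kf(x)=M_L^\top\omega\,h_{k-1}^\top/\sqrt m$. The head is independent of $S_L$, so Hanson–Wright gives

$$\langle\nabla_kf(x),\nabla_kf(x')\rangle\simeq\rho_{k-1}\cdot\tfrac1m\mathrm{tr}\,S_L .$$

By (12), $\frac1m\mathrm{tr}\,S_k\simeq\beta_k\kappa'(\rho_{k-1})$.

For $j>k$ we have $S_j=J_jS_{j-1}J_j'^\top$. Let $\tilde W$ be $W_j$ with its action on $\mathrm{span}\{h_{j-1},h_{j-1}'\}$ resampled. It is standard Gaussian and independent of $(D_j,D_j',S_{j-1})$. It differs from $W_j$ by a matrix of rank at most two, typically of norm $O(\sqrt m)$. We may therefore replace $W_j$ by $\tilde W$ in (12) when computing $\frac1m\mathrm{tr}\,S_j$.

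After this replacement, the terms linear in $\tilde W$ are centered Gaussians of variance $O(m^{-2})$. The quadratic term is a quadratic form of norm $O(m^{-2})$ in $m^2$ Gaussian variables. Its mean is $\frac{\beta_j}{\nu m^2}\mathrm{tr}(D_jD_j')\,\mathrm{tr}\,S_{j-1}$. Hanson–Wright yields

$$\tfrac1m\mathrm{tr}\,S_j\simeq\kappa_j'(\rho_{j-1})\cdot\tfrac1m\mathrm{tr}\,S_{j-1},$$

and (a) follows by induction.

*(b)* ReLU is Lipschitz, and $\mathsf N$ and its derivative are Lipschitz away from zero. By induction over the layers, the perturbation changes $h_j$ and $g_j/\sqrt m$ by $O(\chi')$. It also changes $\omega/\sqrt m$, and every factor of $B_j$ and $J_j$ other than $D_j$, by $O(\chi')$.

An entry of $D_j$ can change only if the corresponding entry of $g_j$ has size at most $\sqrt{\chi'}$ or moves by at least $\sqrt{\chi'}$. Typically there are at most $\varsigma m$ such entries, where $\varsigma=O(\sqrt{\chi'})$.

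Let $b_j$ be the unperturbed gradient of $f$ with respect to $(g_j)_+$. It has the form $Y\omega/\sqrt m$, where $\|Y\|=O(1)$ and $Y$ is independent of $\omega$. For a set $S$ of at most $\varsigma m$ coordinates, $\|(b_j)_S\|$ has mean $O(\sqrt\varsigma)$ and is $O(m^{-1/2})$-Lipschitz in $\omega$. There are at most $e^{\varsigma m\ln(e/\varsigma)}$ such sets. So, typically,

$$\max_{|S|\le\varsigma m}\|(b_j)_S\|=O\big(\sqrt{\varsigma\ln(e/\varsigma)}\big).$$

Expand the change in $\omega^\top J_L\cdots J_{k+1}B_k/\sqrt m$ as a telescoping sum, keeping the unperturbed factors on the side of the head. Each change of a $D_j$ then acts on $b_j$. The total change is $O\big(\chi'+\sqrt{\varsigma\ln(e/\varsigma)}\big)$, which tends to zero with $\chi'$. ∎

**Proof of Theorem 2.1.** Let $\hat w^t$ be $w^t$ with layer $k$ divided by $s_{t,k}$. By scale invariance,

$$\nabla_kf(w^t;x)=\frac{s_{t,L+1}}{s_{t,k}}\,\nabla_kf(\hat w^t;x).$$

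In the silent run, $\hat w^t$ is standard Gaussian. So the conclusions of Lemma A.3 hold for all rounds and all pairs of inputs within a client, except with probability at most $NTn^2C_1e^{-m/C_1}$. By Claim 2.1, they fail in the actual run with probability at most

$$\big(e^{\mu^2}NTn^2C_1e^{-m/C_1}\big)^{1/2}\le e^{-\chi m},$$

provided $\chi\le\chi'$ is small enough.

Put $V_t=\sum_k(s_{t,L+1}/s_{t,k})^2\,\Theta_k(1)$, and choose $\tau'$ to be a small multiple of $\tau\min_k\beta_k/n$. By Lemma A.3(a) and (11), the gradients of a client's examples at $w^t$ have Gram matrix $V_t(I+Y)$ with $\|Y\|\le Cn\lambda+\tau/2$. Hence, for every vector $\xi$,

$$\Big|\,\Big\|\sum_a\xi_a\nabla f(w^t;x_{i,a})\Big\|-\sqrt{V_t}\,\|\xi\|\,\Big|\le\Big(Cn\lambda+\frac\tau2\Big)\sqrt{V_t}\,\|\xi\| .$$

By Lemma A.3(b), evaluating the gradients at the local iterates changes the sum by at most $\frac\tau2\sqrt{V_t}\|\xi\|$. Substituting into (2) proves the theorem with $K_t=\eta_lQ\sqrt{V_t}/n$. ∎

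**Remark 2 (Depth is necessary for concentration).** Since $\kappa_j'(1)=1+\beta_j/(\pi-1)\le q_j^{-2}$, we have $\Theta_k(1/2)\ge\lambda^3\Theta_k(1)/C$. Also $\Theta_k(0)=0$.

Consider the two-cluster task with the linear loss and $Q=1$. Compare a client holding one class with a balanced client, each with $n$ distinct indices. By Lemma A.3(a) and Claim 2.1, for large $m$ the ratio of their squared update norms is, with high probability, arbitrarily close to

$$\frac{1+(n-1)\vartheta}{1+(n/2-1)\vartheta}\qquad\text{for some }\vartheta\ge\lambda^3/C .$$

This ratio is close to $1$ only if $n\lambda^3$ is small, which requires $\sum_k\beta_k\gtrsim\ln n$.
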